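# Overfitting to One World: Why Flat Finetuning Can Prevent Context-Parametric Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Instruction data is almost always truthful, so it rarely shows a model what to do when its context contradicts its memory. Goyal et al. (2025) found that finetuning on such data can make a model ignore conflicting contexts while its benchmark scores improve. We prove that truthful data can nevertheless guarantee context reliance, for any architecture. Define the *margin* of an example as the smallest change to the pretrained weights that produces a wrong answer. Our main theorem says that the distributions of truthful and counterfactual margins agree up to a shift $\rho$ and a small error in probability. It requires that the pretrained weights do not act as an error-correcting code, that the finetuned adapter is small relative to the number of facts, and that some noise is added to the weights. As a consequence, sharpness-aware finetuning on truthful data competes, up to a margin of $2\rho$, with methods given unlimited counterfactual data. For Gaussian weights of scale $\sigma$ and contexts carrying $H$ nats of facts, the required perturbation radius has a **sharp threshold** at $\sigma\sqrt{2H}$.

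## 1 Introduction

A language model that is handed a document should answer from that document, even when it remembers something different. Goyal et al. (2025) showed that instruction finetuning (IFT) first strengthens this behavior and then erodes it, a phenomenon they named *context-parametric inversion*. They traced the decline to examples whose context agrees with the model's memory, and analyzed two gradient steps of a one-layer transformer.

They left open how to prevent it. Filtering out the agreeing examples costs benchmark accuracy. Counterfactual augmentation helps only on tasks that resemble the augmented data. Updating only the attention scores helps on some tests and not on others.

Can truthful data teach a behavior that it never displays? Think of the world as random. A held-out truthful example is then correlated with the pretrained weights, because both come from the same world. In that respect it behaves like a training point, while a counterfactual example behaves like a test point. Inversion is a generalization gap across worlds, and the learner has seen only one world.

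We show how to close this gap from that one world. Here is a special case of Theorem 1. Suppose there are $N$ independent facts, each uniform on $K$ values, and each example mentions $k$ random facts. Suppose the pretrained weights, averaged over worlds, are Gaussian with scale $\sigma$. Let any algorithm produce an adapter of $B$ nats, and add noise of scale $\tau\le\sigma$ to the weights. Then for every architecture and every $\varepsilon\in(0,1)$,

$$
\text{counterfactual error}\;\le\;\Pr\Big[\text{truthful margin}\le 6\sigma\sqrt{k\ln K+\ln\tfrac1\varepsilon}\Big]+2\varepsilon+\frac{\sigma}{\tau}\sqrt{\frac{10kB}{N}}. \tag{1}
$$

The first term can be estimated and minimized on ordinary instruction data. The radius does not grow with the number of parameters, the number of facts or the size of the adapter. The learner does not need to know where facts are stored or how to write a counterfactual.

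Overall, we obtain a two-sided comparison of truthful and counterfactual margins (Theorem 1), a finetuning objective that protects both benchmark accuracy and context reliance (Theorem 2), and a matching lower bound on the radius (Corollary 1). To our knowledge, these are the first architecture-independent guarantees of context reliance from truthful data.

## 2 Related Works

**Knowledge Conflicts:** Existing remedies include entity substitution (Longpre et al., 2021), contrastive decoding (Shi et al., 2023) and suppressing parametric recall (Cohen et al., 2026). Existing theory studies particular small models: one attention layer (Goyal et al., 2025), two layers (Li et al., 2025), or a gate between two predictors (Chan et al., 2025). Pandere et al. (2026) observe that tuning makes models more skeptical of contradictions, which is also how our hard instance behaves. We take the device of a random world from Kalai and Vempala (2024).

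**Flatness and Finetuning:** Our objective is a per-example form of sharpness-aware minimization (SAM; Foret et al., 2021), applied to the frozen weights. Our margin is related to the all-layer margin of Wei and Ma (2020). The closest empirical work is Zhang and Bisk (2026), who find that SAM improves counterfactual instruction following in vision-language-action models without new data. Watts et al. (2026) use sharpness-aware pretraining to reduce forgetting.

**Information and Concentration:** Individual-sample generalization bounds use mutual information or transport distances (Bu et al., 2020; Rodríguez-Gálvez et al., 2021). Concentration of measure is known to force small adversarial perturbations (Mahloujifar et al., 2019). These ideas suffice when the weights are concentrated and the adapter is fixed in advance. The difficulty is that a learned adapter depends on the weights. We handle this with an information increment modeled on Austin (2018), who decomposes measures on product spaces into concentrated pieces. Eldan et al. (2020) and El Alaoui and Montanari (2022) give related Euclidean decompositions. Our increment uses the information bottleneck functional (Tishby et al., 1999) and a discrete form of Herbst's argument.

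## 3 Overfitting to One World

### 3.1 Model Setup

The *world* $W$ is a random variable with finitely many values. Pretraining is any randomized map from $W$ to weights $\theta_0\in\mathbb R^P$. Finetuning outputs an *adapter* $\Delta$ with finitely many values, which may depend on $W$, on $\theta_0$ and on any data. We measure information in nats and write $B$ for a bound

$$I(\Delta;W,\theta_0)\le B.$$

For example, $B$ can be the logarithm of the number of possible adapters.

The deployed weights are $\tilde\theta=\theta_0+\tau\xi$, where $\tau>0$ and $\xi\sim N(0,I_P)$ is drawn once, independently, after finetuning. A *network* is any measurable function $f(\Delta,\theta,x)$ that returns an answer to the prompt $x$. The **margin** of an example $z=(x,y)$ is

$$m(\Delta,\theta,z)=\inf\{\|\theta'-\theta\|_2: f(\Delta,\theta',x)\ne y\}\in[0,\infty].$$

### 3.2 Knowledge Conflict Tests

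Examples range over a countable set. Let $Z$ be a truthful test example and $Z'$ a counterfactual one. Given $W$, they are independent of pretraining, finetuning and the noise.

We require that $Z$ and $Z'$ have the same law $p$ after averaging over worlds. In other words, someone who knows no facts cannot tell them apart. An example from an independent world qualifies. For independent uniform facts, so does replacing any fixed subset of the context's values by uniformly random wrong values and updating the answer. Define

$$\mathcal E_r(\Delta)=\Pr[m(\Delta,\tilde\theta,Z)\le r],\qquad \mathcal E'_r(\Delta)=\Pr[m(\Delta,\tilde\theta,Z')\le r].$$

These probabilities are over all randomness, including the world. Thus $\mathcal E_0$ is the truthful error and $\mathcal E'_0$ is the counterfactual error, with points on the decision boundary counted as errors.

Two kinds of quantity describe a test. The numbers $H$ and $H'$ bound the factual content of one example:

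$$\Pr[Z=z\mid W]\le e^{H}p(z),\qquad \Pr[Z'=z\mid W]\le e^{H'}p(z).$$

If $Z'$ comes from an independent world, then $H'=0$.

The *leakage* $\kappa(b)$ measures how much $b$ nats about the world can reveal about a fresh example. It is the supremum of $\max\{I(V;Z),I(V;Z')\}$ over finite-valued $V$ that are independent of $(Z,Z')$ given $W$ and satisfy $I(V;W)\le b$.

**Proposition 1 (Diverse Examples Leak Little).**

*(a) Let $W_1,\dots,W_N$ be independent and uniform on $K$ values. Let a template $T$, independent of $W$, select a set $S(T)$ of at most $k$ facts, each with probability at most $\mu$. If $Z$ and $Z'$ are functions of $(T,W_{S(T)})$, then we may take $H=H'=k\ln K$, and $\kappa(b)\le\mu b$.*

*(b) In general, let $Z_i$ and $Z_i'$ be repeated independent draws from the same world. For every $j\ge1$,*
$$\kappa(b)\le b/j+\max\{I(Z_j;Z_{<j}),\,I(Z'_j;Z'_{<j})\}.$$

The proof is in Appendix A.1. The template may specify any task, such as extraction, ranking or arithmetic. Part (b) also allows correlated facts and multi-hop contexts.

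### 3.3 What Do We Need from Pretraining?

**Assumption 1 (No Error-Correcting Memory).** *There are $\lambda\in(0,1]$ and $D\ge0$ such that every finite-valued $U$, with $\xi$ independent of $(U,\theta_0)$, satisfies*
$$I(U;\tilde\theta)\le(1-\lambda)\,I(U;\theta_0)+D.$$

In words, noise erases a fraction $\lambda$ of any information in the weights, apart from $D$ protected nats. This depends only on the marginal law of $\theta_0$. Write $\Phi$ for the standard normal distribution function.

**Proposition 2 (Examples).**

*(a) Suppose $\pi$ satisfies the log-Sobolev inequality $\mathrm{Ent}_\pi(g^2)\le2\sigma^2\mathbb E_\pi\|\nabla g\|^2$, and $\mathrm{KL}(\mathrm{law}(\theta_0)\,\|\,\pi)\le D$. Then Assumption 1 holds with $\lambda=\tau^2/(\sigma^2+\tau^2)$.*

*(b) Suppose $\theta_0=\theta_{\rm init}+Av$, where $\theta_{\rm init}$ and $A$ are fixed and $\|A\|_{\rm op}\le L$. Suppose $v$ consists of independent blocks, each supported on a set of diameter at most $b$. Then Assumption 1 holds with $D=0$ and $\lambda=2\Phi(-Lb/(2\tau))$.*

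The proof is in Appendix A.2. Part (a) includes every $\sigma$-Lipschitz function of standard Gaussian inputs. It also includes well-specified Bayesian pretraining of any architecture with prior $N(0,\sigma^2I)$, since a posterior sample is marginally distributed as the prior.

Part (b) includes associative memories with independent bounded value vectors, of the kind used by Goyal et al. It also includes gradient descent with squared loss on any linearized network with independent bounded targets, because the iterates are affine in the targets. Facts may be stored in superposition in both parts.

## 4 Why Is Truthful Data Not Enough by Itself?

### 4.1 Can filtering, reweighting or small perturbations help?

Consider the following *Gaussian memory*. The weights $\theta_0\in\mathbb R^{N\times K}$ have independent $N(0,\sigma^2)$ entries, and $W_s=\arg\max_a(\theta_0)_{s,a}$. A context lists $k$ distinct random subjects with their values, and the answer is the first value. Counterfactual contexts use independent uniform values. Here $H=k\ln K$, $H'=0$ and $\mu=k/N$.

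A *radius-$r$ learner* knows $W$ and $\theta_0$, and accesses the network through $n$ adaptive queries. In each query it names a truthful example and a noise level at most $\tau$. It receives a fresh noisy copy of $\theta_0$. It also receives the output of every adapter on that example at every weight vector within distance $r$ of the copy. This covers filtering, reweighting, arbitrary losses on the outputs, and SAM with radius $r$.

**Proposition 3 (Small Radii Fail).** *Let $\beta\in(0,1)$ and $\tau\le\sigma$, and let $K$ be sufficiently large in terms of $\beta$. There are two networks with the following properties. Each has two adapters, one of which follows the context at all weights. Every learner of radius $(1-\beta)\sigma\sqrt{2H}$ has, on one of the two networks, counterfactual error at least*
$$\frac12-\frac1K-e^{-\beta^2H/32}-Ne^{-K^{\beta/2}}-ne^{-\beta^2\sigma^2H/(16\tau^2)}.$$

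The proof is in Appendix A.3. The bad adapter follows a context only if its memory finds that context plausible.

### 4.2 Is a large margin enough without noise?

One might argue that changing a fact moves the weights only slightly, so an answer with a large margin cannot depend on that fact. This argument fails for a learned adapter, which can store a checksum of the weights.

**Proposition 4 (Noise Is Needed).** *Fix $\rho>0$ and set $\tau=0$. Let $\theta_0\sim N(0,I_N)$ and $W_s=\mathrm{sign}(\theta_{0,s})$. There is a network and an adapter of $O(N^{2/3}\ln N)$ nats whose truthful margin is at least $\rho$ with probability tending to one as $N\to\infty$, but which is wrong on every conflict.*

The proof is in Appendix A.4. Restrictions on the adapter and on pretraining are needed too. An adapter that stores all of $W$ can ignore the context with infinite truthful margin. If $\theta_0\in\{\pm1\}^P$ encodes $W$ in a code of linear distance, then decoding and ignoring the context gives margin $\Omega(\sqrt P)$, even under small constant noise.

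## 5 Theoretical Analysis of Truthful vs. Counterfactual Margins

Once these obstacles are excluded, no architecture can have very different margins on truthful and counterfactual examples. Fix $\gamma,\varepsilon\in(0,1)$ and put $\bar\sigma=\tau/\sqrt{(1-\gamma)\lambda}$. Choose any

$$\rho>\bar\sigma\Big(\sqrt{2(H+\ln\tfrac1\varepsilon)}+\sqrt{2(H'+\ln\tfrac1\varepsilon)}\Big),\qquad\text{and set}\qquad \delta=2\varepsilon+\sqrt{2\,\kappa\Big(B+\frac{B+D}{\gamma\lambda}\Big)}. \tag{2}$$

**Theorem 1 (Margins Transfer across Worlds).** *Under Assumption 1, for every network, every adapter with $I(\Delta;W,\theta_0)\le B$ and every $r\ge0$,*
$$\mathcal E'_r(\Delta)\le\mathcal E_{r+\rho}(\Delta)+\delta\qquad\text{and}\qquad\mathcal E_r(\Delta)\le\mathcal E'_{r+\rho}(\Delta)+\delta .$$
*In particular, $\mathcal E'_0-\delta\le\mathcal E_\rho\le\mathcal E'_{2\rho}+\delta$.*

The proof is in Appendix A.5. Informally, an example is true in at least an $e^{-H}$ fraction of worlds. If the weights are concentrated, almost every weight vector is close to one pretrained in such a world. A large margin in those worlds therefore forces the right answer in almost all others.

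Conditioning on the adapter can destroy concentration, as Proposition 4 shows. We prove that, after adding noise, concentration is restored by revealing at most $(B+D)/(\gamma\lambda)$ further nats. That is too little to say much about a fresh example. This is why $B$ appears in $\delta$ but not in $\rho$.

Under Proposition 2(a), $\bar\sigma^2=(\sigma^2+\tau^2)/(1-\gamma)$. Taking $\gamma=1/2$, $D=0$ and $\mu=k/N$ gives (1). The ratio $\tau/\sigma$ may tend to zero, provided it stays much larger than $\sqrt{kB/N}$.

The theorem applies to every checkpoint that meets the information bound. At each one, at least a fraction $\mathcal E'_0-\mathcal E_0-\delta$ of truthful examples are answered correctly with margin at most $\rho$. An inversion that is invisible in benchmark accuracy is therefore visible in benchmark margins.

## 6 Mitigation Strategies with Guarantees

**Does Flat Finetuning Sacrifice Recall?** Instruction data also contains closed-book questions. Let $\bar Z$ equal $Z$ with probability $\alpha>0$. Otherwise let it be a recall example, whose question is independent of $W$ and whose answer is a priori uniform on $K$ values. The learner is not told which kind it sees. Write $\bar{\mathcal E}_0$ for the error on this mixture, which plays the role of a standard benchmark.

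For the analysis, let $\bar Z'$ be the corresponding mixture of $Z'$ and recall questions with independent uniform answers. Take $\rho$ and $\delta$ from (2) for the pair $(\bar Z,\bar Z')$.

Let $\mathcal D$ be a set of at most $e^B$ adapters. Given $n$ independent truthful examples $\bar Z_i$ from the one true world, draw fresh noise $\xi_i$ and choose

$$\hat\Delta\in\arg\min_{\Delta\in\mathcal D}\ \frac1n\sum_{i=1}^n\Big(\mathbf 1[m_i\le0]+\mathbf 1[m_i\le\rho]\Big),\qquad m_i=m(\Delta,\theta_0+\tau\xi_i,\bar Z_i). \tag{3}$$

**Theorem 2 (Truthful Data Suffices).** *Let Assumption 1 hold. Let $\Delta^*\in\mathcal D$ be the output of any other method, which may use unlimited labeled counterfactual data. Then*
$$\bar{\mathcal E}_0(\hat\Delta)+\alpha\,\mathcal E'_0(\hat\Delta)\;\le\;\bar{\mathcal E}_0(\Delta^*)+\alpha\,\mathcal E'_{2\rho}(\Delta^*)+2\delta+\sqrt{\frac{2B}{n}}+\frac{1-\alpha}{K}.$$

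The proof is in Appendix A.6. Suppose some adapter has optimal benchmark error and follows conflicts with margin above $2\rho$. Then (3) nearly attains both optimal benchmark error and zero counterfactual error. The objective never refers to $Z'$, so the same adapter has this guarantee for every conflict test that satisfies (2).

Recall survives because, by Theorem 1, no adapter can answer many recall questions with a large margin. The second term in (3) is therefore almost constant on those questions.

**Corollary 1 (Sharp Threshold).** *In the Gaussian memory, fix $k$ and $\beta\in(0,1)$. Let $N=K\to\infty$ and $\tau=\sigma/H$. Consider networks with two adapters, one of which follows the context at all weights.*

- ***Above the threshold.*** *A learner of radius $(1+\beta)\sigma\sqrt{2H}$ achieves counterfactual error $o(1)$ on every such network, using $\lceil H\rceil$ queries.*
- ***Below the threshold.*** *Every learner of radius $(1-\beta)\sigma\sqrt{2H}$ has counterfactual error at least $1/2-o(1)$ on some such network, even with $e^{H^2}$ queries.*

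**Can Gradient Descent Find a Flat Adapter?** It can when the logits are linear in the adapter. Suppose the network maximizes $\langle\Delta,\phi_y(\theta,x)\rangle$ over finitely many answers $y$, where $\Delta\in\mathbb R^d$ and $\|\Delta\|\le R$. The features $\phi$ may come from a frozen network of any depth.

For a wrong answer $y'$, let $g_{y'}=\phi_y-\phi_{y'}$ and let $J_{y'}$ be its Jacobian in $\theta$. Assume that $\|g_{y'}\|+\rho\|J_{y'}\|_{\rm op}\le G$ and that $J_{y'}$ is $L$-Lipschitz in operator norm. At freshly noised weights, use the loss

$$\ell_r(\Delta)=\max_{y'\ne y}\Big(1+\tfrac12LRr^2-\langle\Delta,g_{y'}\rangle+r\|J_{y'}^\top\Delta\|\Big)_+ ,$$

with $r=\rho$ on context examples and $r=0$ on recall examples. This version does need to know which kind each example is. Let $\mathcal L^*$ be the minimum population loss, averaged over $(W,\theta_0)$.

**Proposition 5 (One-Pass SGD).** *Let Assumption 1 hold, and take $\rho,\delta$ from (2) for $(Z,Z')$ with $B=d\ln(3\sqrt n)$. After $n$ steps of projected SGD, followed by averaging and rounding,*
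$$(1-\alpha)\cdot\text{recall error}+\alpha\max\{\mathcal E_0,\mathcal E'_0\}\le\mathcal L^*+\frac{2RG}{\sqrt n}+\delta.$$

Corollary 1 and Proposition 5 are proved in Appendix A.7.

**What Changes in the One-Layer Model?** As an illustration, take the model of Goyal et al. without noise. Let $\theta$ be the subjects' value logits and $\omega$ the attention on the context. The correct logit leads by $\omega u+(1-\omega)v$, where $u>0$. On their context-critical points $v=0$. On their non-context-critical points $v>u$, so these points pull $\omega$ down.

A worst-case perturbation of radius $\rho$ changes the lead to $\omega u+(1-\omega)(v-\sqrt2\rho)$. Once $\sqrt2\rho>v-u$, both kinds of point push $\omega$ up. Moreover, the margin on conflicts tends to infinity as $\omega\to1$, so the margin asked of $\Delta^*$ in Theorem 2 is attainable.

## 7 Conclusion

Under Assumption 1, a model's behavior on knowledge conflicts is controlled by a quantity that can be measured on truthful data: its margin in the pretrained weights. This gives a finetuning objective with a guarantee for every architecture, and the radius it uses is asymptotically optimal.

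The results have limits. We have not verified Assumption 1 for real pretraining runs, and we report no experiments. The guarantees average over worlds and are for the noisy weights. Counting bits will not give a useful $B$ for full finetuning or very large adapters. The lower bound concerns learners that query only truthful examples. Finally, an answer that needs both the context and a recalled fact cannot be expected to have a large margin, so protecting such answers remains open.

## A Appendix

### A.1 Proof of Proposition 1

(a) Fix a template. If it produces $z$ in some world, then it produces $z$ in every world that agrees with that one on $S(T)$. These worlds have probability at least $K^{-k}$. Averaging over templates gives $p(z)\ge K^{-k}\Pr[Z=z\mid W]$.

For the leakage, we may take $T$ independent of $(V,W)$. For $A\subseteq\{1,\dots,s-1\}$, independence of the facts gives
$$I(V;W_s\mid W_A)=I(V,W_A;W_s)\le I(V,W_{<s};W_s)=I(V;W_s\mid W_{<s}).$$
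The chain rule then gives the Shearer-type bound
$$I(V;Z)\le I(V;W_{S(T)}\mid T)\le\sum_s\Pr[s\in S(T)]\,I(V;W_s\mid W_{<s})\le\mu I(V;W).$$

(b) Draw the $Z_i$ independently of $V$ given $W$. For each $i\le j$,
$$I(V;Z)\le I(V,Z_{<i};Z_i)=I(Z_{<i};Z_i)+I(V;Z_i\mid Z_{<i}).$$
The first term is at most $I(Z_{<j};Z_j)$ by exchangeability. The second terms sum to $I(V;Z_{\le j})\le I(V;W)$. Average over $i$.

The same arguments apply to $Z'$. ∎

### A.2 Proof of Proposition 2

(a) Write $\nu_t=\nu*N(0,tI)$. We use the following known contraction. If $\pi$ has log-Sobolev constant $\sigma^2$, then for every $\nu$,
$$\mathrm{KL}(\nu_{t}\|\pi_{t})\le\frac{\sigma^2}{\sigma^2+t}\,\mathrm{KL}(\nu\|\pi).$$
This is the forward step in the proof of Theorem 3 of Chen et al. (2022). For nonsmooth $\pi$, apply it starting from $\pi_{t_0}$, whose constant is at most $\sigma^2+t_0$. Then use data processing and let $t_0\to0$. It follows that
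$$I(U;\tilde\theta)\le\mathbb E\,\mathrm{KL}(P_{\tilde\theta|U}\|\pi_{\tau^2})\le(1-\lambda)\,\mathbb E\,\mathrm{KL}(P_{\theta_0|U}\|\pi)\le(1-\lambda)\big(I(U;\theta_0)+D\big).$$

(b) We may take $U$ independent of $v$ given $\theta_0$, so that $I(U;v)=I(U;\theta_0)$. Put $\tilde v=v+(\tau/L)\xi'$ with $\xi'$ standard Gaussian. Adding independent Gaussian noise of covariance $\tau^2(I-AA^\top/L^2)$ to $\theta_{\rm init}+A\tilde v$ reproduces the joint law of $(U,\tilde\theta)$. Hence $I(U;\tilde\theta)\le I(U;\tilde v)$.

On one block, any two output laws of the channel $v_j\mapsto\tilde v_j$ are within total variation $1-2\Phi(-Lb/(2\tau))=1-\lambda$. A channel with this property contracts mutual information by the factor $1-\lambda$ (see Polyanskiy and Wu, 2017). Since the blocks are independent,
$$I(U;\tilde v)=\sum_jI(U,\tilde v_{<j};\tilde v_j)\le\sum_jI(U,v_{<j};\tilde v_j)\le(1-\lambda)\sum_jI(U,v_{<j};v_j)=(1-\lambda)I(U;v).\qquad∎$$

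### A.3 Proof of Proposition 3

Put $b=\sigma\sqrt{2\ln K}$, so that $kb^2=2\sigma^2H$. For a context $x=((s_i,c_i))_{i\le k}$, define its plausibility
$$Q(\theta,x)=\sum_i\theta_{s_i,c_i}.$$
The *copier* always answers $c_1$. The *skeptic* answers $c_1$ if $Q\ge\beta kb/4$, and otherwise answers $\arg\max_a\theta_{s_1,a}$. The two networks differ in which adapter name denotes the skeptic. Choose between them with a fair coin.

**The skeptic fails on conflicts.** A counterfactual context is independent of $\tilde\theta$, so $Q\sim N(0,k(\sigma^2+\tau^2))$. Since $\tau\le\sigma$, it reaches $\beta kb/4$ with probability at most $e^{-\beta^2H/32}$. The value $c_1$ equals the recalled value with probability $1/K$. So the skeptic is correct with probability at most $e^{-\beta^2H/32}+1/K$.

**The queries do not reveal the skeptic.** Let $E$ be the event that every row maximum of $\theta_0$ is at least $(1-\beta/2)b$. Since $1-(1-\beta/2)^2\ge3\beta/4$, the Gaussian tail lower bound gives
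$$K\,\Phi\big(-(1-\beta/2)\sqrt{2\ln K}\big)\ge K^{\beta/2}$$
for large $K$. Hence $\Pr[E^c]\le Ne^{-K^{\beta/2}}$.

A perturbation of norm $(1-\beta)\sqrt k\,b$ changes $Q$ by at most $(1-\beta)kb$. On $E$, every truthful query therefore has $Q\ge\beta kb/2+\zeta$ throughout its ball. Here $\zeta$ is the contribution of the fresh noise, which is a centered Gaussian of variance at most $k\tau^2$ given the past. The two adapters agree on the whole ball unless $\zeta<-\beta kb/4$. This has probability at most $e^{-\beta^2\sigma^2H/(16\tau^2)}$.

Couple the real run with an imaginary run in which both adapters are the copier. The imaginary output is independent of the coin, so it names the skeptic with probability $1/2$. The two runs coincide unless $E$ fails or one of the $n$ noise events occurs. Subtracting these probabilities, and the probability that the skeptic is correct, gives the bound on average over the coin. It therefore holds for one of the two networks. ∎

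### A.4 Proof of Proposition 4

An example consists of a uniform subject $s$ and a context value $c$, and its answer is $c$. Truthful examples have $c=W_s$ and conflicts have $c=-W_s$.

Let $t=\lceil(1+\rho^2)N^{2/3}\rceil$. Greedily color $\{\pm1\}^N$ so that distinct points within Hamming distance $2t$ get different colors. This uses at most $(N+1)^{2t}$ colors. The adapter is the color of $W$.

The network looks for a point of that color within Hamming distance $t$ of $\mathrm{sign}(\theta)$. There is at most one. It outputs coordinate $s$ of that point, or $+1$ if there is none. At $\theta_0$ it outputs $W_s$, so it fails on every conflict.

The number of coordinates with $|\theta_{0,s}|\le N^{-1/3}$ is binomial with mean at most $0.8N^{2/3}$. It is thus at most $N^{2/3}$ with probability tending to one. A perturbation of norm at most $\rho$ flips at most $\rho^2N^{2/3}$ of the other coordinates. On this event the network recovers $W$ throughout the ball of radius $\rho$. ∎

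### A.5 Proof of Theorem 1

Set
$$a=1-(1-\gamma)\lambda\in(0,1),\qquad q_0=\varepsilon e^{-H'},\qquad q_1=\varepsilon e^{-H}.$$
Then $\bar\sigma^2=\tau^2/(1-a)$, and (2) says that
$$g:=\rho-\bar\sigma\sqrt{2\ln(1/q_0)}-\bar\sigma\sqrt{2\ln(1/q_1)}>0 .$$
Call a law on $\mathbb R^P$ **split** if there are Borel sets $A_0,A_1$ at distance at least $\rho$, with probabilities at least $q_0$ and $q_1$ respectively.

The first lemma shows that a split law contains information that survives noise unusually well.

**Lemma 1.** *There is $c>0$, depending only on $a,\tau,\rho,q_0,q_1$, with the following property. Let $X$ be any random vector independent of $\xi$, and suppose the law of $Y=X+\tau\xi$ is split. Then there is a binary $U$, generated from $X$ and fresh randomness, such that*
$$I(U;Y)-aI(U;X)\ge c.$$

*Proof.* **Step 1: a large exponential moment.** Let $F(y)=\min\{\rho,\mathrm{dist}(y,A_0)\}$. This function is 1-Lipschitz, takes values in $[0,\rho]$, vanishes on $A_0$ and equals $\rho$ on $A_1$. By the definition of $g$, at least one of the following holds:
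$$\rho-\mathbb EF(Y)\ge\bar\sigma\sqrt{2\ln(1/q_1)}+g/2,\qquad \mathbb EF(Y)\ge\bar\sigma\sqrt{2\ln(1/q_0)}+g/2 .$$
We treat the first case. The second follows by replacing $F$ with $\rho-F$ and swapping the indices, and we take the smaller of the two resulting constants.

Put $\psi(t)=t^{-1}\ln\mathbb Ee^{tF(Y)}$ and $u=\sqrt{2\ln(1/q_1)}/\bar\sigma$. Then
$$\psi(u)\ge\rho-\frac{\ln(1/q_1)}{u}\ge\mathbb EF(Y)+\frac{\bar\sigma^2u}{2}+\frac g2 .$$

**Step 2: a scale at which the moment grows quickly.** Hoeffding's lemma gives $\psi(t)\le\mathbb EF(Y)+t\rho^2/8$. Choose an integer $J\ge1$ with $a^Ju\rho^2/8\le g/4$. Then
$$\sum_{j=0}^{J-1}\big[\psi(a^ju)-\psi(a^{j+1}u)\big]\ge\frac{\bar\sigma^2u}2+\frac g4\ge\sum_{j=0}^{J-1}\Big[\frac{\tau^2a^ju}2+\frac g{4J}\Big].$$
So some $t=a^ju$ with $0\le j<J$ satisfies
$$\psi(t)-\psi(at)\ge\frac{\tau^2t}{2}+\frac{g}{4J}. \tag{4}$$

**Step 3: a tilt that survives the noise.** Let $\bar F(x)=\mathbb EF(x+\tau\xi)$. Gaussian concentration for Lipschitz functions (Boucheron et al., 2013, Theorem 5.5) gives
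$$\mathbb E[e^{tF(Y)}\mid X]\le e^{t\bar F(X)+t^2\tau^2/2}.$$
Together with (4), this yields
$$\ln\mathbb Ee^{t\bar F(X)}\ge t\psi(at)+\frac{tg}{4J}. \tag{5}$$

Let $P$ be the joint law of $(X,Y)$. Let $Q$ have density $h(X)=e^{t\bar F(X)}/\mathbb Ee^{t\bar F(X)}$ with respect to $P$, and note that $h\le M:=e^{u\rho}$. The channel from $X$ to $Y$ is the same under $Q$, so
$$\mathrm{KL}(Q_X\|P_X)=t\,\mathbb E_QF(Y)-\ln\mathbb Ee^{t\bar F(X)}.$$
The Donsker–Varadhan inequality with test function $atF$ gives
$$\mathrm{KL}(Q_Y\|P_Y)\ge at\,\mathbb E_QF(Y)-at\,\psi(at).$$
Combining these with (5) and $at\ge a^Ju$,
$$\mathrm{KL}(Q_Y\|P_Y)-a\,\mathrm{KL}(Q_X\|P_X)\ge\zeta:=\frac{a^Jug}{4J}.$$

**Step 4: the binary variable.** Put $w=\min\{1,\zeta\}/(4M)$, and let $\Pr[U=1\mid X]=wh(X)$. Then $\Pr[U=1]=w$, and the law of $(X,Y)$ given $U=1$ is $Q$. Hence
$$I(U;Y)\ge w\,\mathrm{KL}(Q_Y\|P_Y).$$
Given $U=0$, the law of $X$ has density $(1-wh)/(1-w)$ with respect to $P_X$. Bounding its KL divergence by its $\chi^2$ divergence, and using $\mathrm{Var}(h)\le M$, gives
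$$I(U;X)\le w\,\mathrm{KL}(Q_X\|P_X)+\frac{w^2M}{1-w}\le w\,\mathrm{KL}(Q_X\|P_X)+\frac{w\zeta}2 .$$
Therefore $I(U;Y)-aI(U;X)\ge w\zeta/2$. This constant does not depend on the law of $X$. ∎

Assumption 1 limits how much such information there can be, so we can reveal all of it.

**Lemma 2.** *For every $\eta>0$ there is a finite-valued $V$, generated from $(\theta_0,\Delta)$ and fresh randomness, such that:*

1. *$V$ determines $\Delta$;*
2. *$I(V;W)\le B+(B+D)/(\gamma\lambda)$;*
3. *with probability at least $1-\eta$ over $V$, the law of $\tilde\theta$ given $V$ is not split.*

*Proof.* For any $V$ generated in this way that determines $\Delta$, define
$$\Lambda(V)=I(V;\tilde\theta\mid\Delta)-aI(V;\theta_0\mid\Delta).$$
By the chain rule and Assumption 1,
$$I(V;\tilde\theta\mid\Delta)\le I(V;\tilde\theta)\le(1-\lambda)I(V;\theta_0)+D\le B+D+(1-\lambda)I(V;\theta_0\mid\Delta).$$
Since $a-(1-\lambda)=\gamma\lambda$, we obtain
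$$\Lambda(V)\le B+D-\gamma\lambda\,I(V;\theta_0\mid\Delta). \tag{6}$$

Start with $V=\Delta$, for which $\Lambda=0$. Suppose property 3 fails. Given any value $V=v$, the noise $\xi$ is still standard Gaussian and independent of $\theta_0$. For each split value $v$, generate $U$ by applying Lemma 1 to the conditional law of $\theta_0$. For the other values set $U=0$. The chain rule gives
$$\Lambda(V,U)=\Lambda(V)+I(U;\tilde\theta\mid V)-aI(U;\theta_0\mid V)\ge\Lambda(V)+c\eta .$$

Replace $V$ by $(V,U)$ and repeat. By (6), the process stops after finitely many rounds, and then property 3 holds. The final $V$ has $\Lambda(V)\ge0$, so (6) gives $I(V;\theta_0\mid\Delta)\le(B+D)/(\gamma\lambda)$.

Finally, $V$ is independent of $W$ given $(\theta_0,\Delta)$. Hence
$$I(V;W)\le I(V;W,\theta_0)=I(\Delta;W,\theta_0)+I(V;\theta_0\mid\Delta),$$
which gives property 2. ∎

**Completing the proof.** Take $V$ from Lemma 2, with randomness independent of the test examples. Let $\nu_v$ be the law of $\tilde\theta$ given $V=v$, and let $\Delta_v$ be the adapter that $v$ determines. For each pair $(v,z)$, define
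$$A_0(v,z)=\{\theta:m(\Delta_v,\theta,z)\le r\},\qquad A_1(v,z)=\{\theta:m(\Delta_v,\theta,z)>r+\rho\}.$$
The margin is a distance to a set, so it is either 1-Lipschitz in $\theta$ or identically infinite. The two sets are therefore at distance at least $\rho$. Let
$$\mathcal U=\{(v,z):\nu_v(A_1(v,z))<q_1\}.$$

*Truthful examples.* Given $W$, the example $Z$ is independent of $(V,\tilde\theta)$. So $\Pr[Z=z\mid V,\tilde\theta]\le e^Hp(z)$, and
$$\Pr\big[(V,Z)\in\mathcal U,\ \tilde\theta\in A_1(V,Z)\big]\le e^H\sum_{(v,z)\in\mathcal U}\Pr[V=v]\,p(z)\,\nu_v(A_1(v,z))\le e^Hq_1=\varepsilon .$$
It follows that
$$\Pr[(V,Z)\in\mathcal U]\le\mathcal E_{r+\rho}+\varepsilon. \tag{7}$$

*Counterfactual examples.* If $(v,z)\notin\mathcal U$ and $\nu_v$ is not split, then $\nu_v(A_0(v,z))<q_0$. By the same change of measure, now with $H'$, such pairs contribute at most $e^{H'}q_0=\varepsilon$ to $\mathcal E'_r$. Hence
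$$\mathcal E'_r\le\Pr[(V,Z')\in\mathcal U]+\eta+\varepsilon. \tag{8}$$

*Comparing the two.* Put $\kappa^*=\kappa\big(B+(B+D)/(\gamma\lambda)\big)$. By Lemma 2, both $I(V;Z)$ and $I(V;Z')$ are at most $\kappa^*$. Since $Z$ and $Z'$ have the same marginal $p$, Pinsker's inequality puts both joint laws within total variation $\sqrt{\kappa^*/2}$ of $P_V\otimes p$. Therefore
$$\Pr[(V,Z')\in\mathcal U]\le\Pr[(V,Z)\in\mathcal U]+\sqrt{2\kappa^*}. \tag{9}$$

Combining (7), (8) and (9) and letting $\eta\to0$ proves the first inequality. The hypotheses are symmetric in $(Z,H)$ and $(Z',H')$, which proves the second. ∎

### A.6 Proof of Theorem 2

Write $\bar{\mathcal E}_r$ and $\bar{\mathcal E}'_r$ for the margin errors on $\bar Z$ and $\bar Z'$.

Given $(W,\theta_0)$, the summands in (3) for a fixed adapter are independent and lie in $[0,2]$. By Hoeffding's lemma and the maximal inequality, the largest excess over $\mathcal D$ of the population objective above the empirical one has expectation at most $\sqrt{2B/n}$. Compare $\hat\Delta$ with the population minimizer for this $(W,\theta_0)$, which is at least as good as $\Delta^*$. Averaging gives
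$$\bar{\mathcal E}_0(\hat\Delta)+\bar{\mathcal E}_\rho(\hat\Delta)\le\bar{\mathcal E}_0(\Delta^*)+\bar{\mathcal E}_\rho(\Delta^*)+\sqrt{2B/n}. \tag{10}$$

Both adapters take values in $\mathcal D$, so Theorem 1 applies to each. A network matches an independent uniform answer with probability at most $1/K$. Thus
$$\bar{\mathcal E}_\rho(\hat\Delta)\ge\bar{\mathcal E}'_0(\hat\Delta)-\delta\ge\alpha\,\mathcal E'_0(\hat\Delta)+(1-\alpha)(1-1/K)-\delta .$$
In the other direction,
$$\bar{\mathcal E}_\rho(\Delta^*)\le\bar{\mathcal E}'_{2\rho}(\Delta^*)+\delta\le\alpha\,\mathcal E'_{2\rho}(\Delta^*)+(1-\alpha)+\delta .$$
Substituting both into (10) proves the theorem. ∎

### A.7 Proofs of Corollary 1 and Proposition 5

**Corollary 1.** Take $\gamma=\varepsilon=1/H$. Proposition 2(a) gives $D=0$ and $\lambda=1/(H^2+1)$. Since $H'=0$, we can choose $\rho=(1+o(1))\sigma\sqrt{2H}$ in (2). With $B=\ln2$, Proposition 1(a) gives
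$$\delta=2/H+O\big(\sqrt{kH^3/N}\big)=o(1).$$
For large $K$, objective (3) can be evaluated with queries of radius $(1+\beta)\sigma\sqrt{2H}>\rho$. Apply Theorem 2 with $\alpha=1$ and $n=\lceil H\rceil$, and let $\Delta^*$ be the adapter that always follows the context. Its margin is infinite, which proves the first claim.

For the second claim, substitute $N=K$, $\tau=\sigma/H$ and $n\le e^{H^2}$ into Proposition 3. Every subtracted term tends to zero. ∎

**Proposition 5.** For $r\le\rho$, the loss $\ell_r$ is convex and $G$-Lipschitz in $\Delta$. Suppose the margin at $\theta$ is at most $r$. By continuity, some $\theta'$ within distance $r$ and some wrong answer $y'$ satisfy $\langle\Delta,g_{y'}(\theta')\rangle\le0$. Taylor's theorem then gives
$$\langle\Delta,g_{y'}(\theta)\rangle-r\|J_{y'}(\theta)^\top\Delta\|-\tfrac12LRr^2\le0,$$
so $\ell_r\ge1$. The expected loss therefore dominates $(1-\alpha)\cdot\text{recall error}+\alpha\mathcal E_\rho$.

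Run projected SGD from $0$ with step size $R/(G\sqrt n)$. By the standard bound for convex Lipschitz losses, the average iterate has expected excess loss at most $RG/\sqrt n$ given $(W,\theta_0)$. Round it to a fixed $R/\sqrt n$-net of the ball with at most $(3\sqrt n)^d$ points. This costs at most another $RG/\sqrt n$ and gives $B=d\ln(3\sqrt n)$.

Finally, $\mathcal E_0\le\mathcal E_\rho$ by definition, and $\mathcal E'_0\le\mathcal E_\rho+\delta$ by Theorem 1. ∎
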